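# How fast can covariates diverge in network models with a growing number of node parameters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Yan (2022) asked how fast the covariates of a covariate-assisted $\beta$-model can grow before consistency is lost. We answer this for the homophily parameter in binary networks on $n$ nodes, for a class of known links that includes the logistic and the probit. There is one covariate, of scale $Z$. It is either i.i.d. over pairs with a regular density, or a centred squared distance between uniform points on a sphere in $\mathbb R^D$, $D\ge8$. The degree parameters are non-random and bounded by $B$, where $n^b\le B\le Z/4$ for a fixed $b>0$. We prove that uniformly consistent estimation is possible if and only if $Z=o(n^{5/4}+n^{3/2}/B)$, and we find the minimax rate up to constants for $Z\ge n^{2/3}$. The moment estimator stops much earlier: with probability tending to one, it does not exist when $Z/n\to\infty$. For i.i.d. covariates, it estimates the homophily parameter consistently when $Z=o(n)$.

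## 1 Introduction

Degree heterogeneity and homophily are commonly modelled together by adding a regression term to the $\beta$-model of Chatterjee, Diaconis and Sly (2011). For a binary network with adjacency matrix $A=(a_{ij})$, this gives
$$
\mathbb P(a_{ij}=1\mid z)=F(\beta_i+\beta_j+z_{ij}\gamma),\qquad 1\le i<j\le n. \tag{1}
$$
Graham (2017) analysed the logistic link, and Yan et al. (2019) its directed version. Wang, Zhang and Yan (2022) treated general edge distributions with a moment estimator.

These results assume bounded covariates, as do the recent extensions by Wu, Wang and Yan (2026) and Yan, Li and Zhang (2026). Wang, Zhang and Yan remark that slow divergence could be accommodated, and leave the admissible speed as an open problem. Their conditions involve the smallest value of $F'$ over all pairs. For the logistic link this is exponentially small in $\max|z_{ij}|$, so those conditions permit at most logarithmic growth.

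We determine the admissible speed for one continuous covariate of scale $Z$, under the two random designs of Section 2, when $\beta$ is non-random and $\|\beta\|_\infty\le B\le Z/4$.

| Bound $B$ on the degree parameters | A uniformly consistent estimator of $\gamma$ exists if and only if |
|---|---|
| fixed | $Z=o(n^2)$ |
| $B=n^b$, $0<b\le1/4$ | $Z=o(n^{3/2-b})$ |
| $B\ge n^{1/4}$ | $Z=o(n^{5/4})$ |

The moment estimator reaches none of these limits. When $Z\gg n$, with high probability some choice of the parameters classifies every pair correctly, and the moment equations have no solution. Thus, for $n\ll Z\ll n^{5/4}$, a noiseless model fits the network perfectly, and yet the noise level $1/\gamma$ can be estimated. We estimate it from exponentially weighted cycles of length about $2\log n$ in which edges and non-edges alternate.

The closest results we know concern logistic regression with a strong signal and a Gaussian or similarly regular design. Candès and Sur (2020) and Chardon, Lerasle and Mourtada (2024) study existence of the maximum likelihood estimator. Kuchelmeister and van de Geer (2023), Hsu and Mazumdar (2023) and Chen and Mazumdar (2026) study estimation rates. Those designs do not include the node indicators in (1).

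Several ideas we use have earlier sources. Alternating cycles of length four are the tetrads of Graham (2017). Integrating a binary response over a widely spread covariate is the special regressor device of Lewbel (2000). Candelaria (2020) applies it to networks, but normalizes away the scale that we estimate. Long cycles and self-avoiding walks were used for block models by Mossel, Neeman and Sly (2015) and Hopkins and Steurer (2017). Hiding a change of variance in a moment-matching prior on means appears in Wang et al. (2008).

Section 2 specifies the model and Section 3 the estimators. Section 4 states the results, and Section 5 specializes them to two links. Section 6 discusses their scope. All proofs are in Section 7.

## 2 Covariate-assisted $\beta$-model with diverging covariates

Given the covariates, the $a_{ij}$ are independent and follow (1), where $F$ is a known distribution function. We take $z_{ij}=Zw_{ij}$ with known $Z=Z_n\to\infty$. The parameter space is
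$$
\Theta(B)=\{(\beta,\gamma):\ \|\beta\|_\infty\le B,\ 1\le\gamma\le2\},\qquad B=B_n .
$$
Parameters are non-random, and probabilities refer to the joint law of the covariates and the network. We consider two designs.

**Example 1** (Edge-wise covariates). The $w_{ij}$ are i.i.d. with a bounded density $g$ that is positive and Lipschitz on $[-1,1]$. This includes the standard normal design with which Wang, Zhang and Yan illustrate their logistic application.

**Example 2** (Nodal attributes). The attributes $x_i$ are independent and uniform on the unit sphere of $\mathbb R^D$, for a fixed $D\ge8$, and $w_{ij}=2-\|x_i-x_j\|_2^2=2x_i^Tx_j$. Each $w_{ij}$ has density $g(w)\propto(1-w^2/4)_+^{(D-3)/2}$.

For a pair $e=\{i,j\}$ and $u\in\mathbb R^n$, write $u_e=u_i+u_j$. Put $\tau=1/\gamma$, $\alpha=\beta/\gamma$ and $s_e=z_e+\alpha_e$. Then (1) can be written as
$$
a_e=1\{s_e\ge\tau\varepsilon_e\}, \tag{2}
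$$
where the $\varepsilon_e$ are i.i.d. with law $F$. Let $M(t)=\mathbb Ee^{t\varepsilon_e}$.

## 3 Parameter estimation

The moment estimator $(\hat\beta,\hat\gamma)$ of Wang, Zhang and Yan solves
$$
\sum_{e\ni i}\{a_e-F(\beta_e+z_e\gamma)\}=0\quad(1\le i\le n),\qquad
\sum_ez_e\{a_e-F(\beta_e+z_e\gamma)\}=0. \tag{3}
$$

Our estimator does not fit $\beta$. For $\theta>0$, define
$$
X_e^+=a_e\,e^{-\theta z_e}1\{|z_e|\le Z\},\qquad X_e^-=(1-a_e)\,e^{\theta z_e}1\{|z_e|\le Z\}.
$$
We form a statistic $T(\theta)$ from these weights in one of two ways.

*Cycles, used when $B\ge Z/n$.* Let $\ell=2\lceil\log n\rceil$ and
$$
S(\theta)=\sum X^+_{i_1i_2}X^-_{i_2i_3}\cdots X^+_{i_{\ell-1}i_\ell}X^-_{i_\ell i_1},\qquad T(\theta)=S(\theta)^{1/\ell}.
$$
The sum is over distinct nodes with $i_1,i_3,\ldots\le n/2<i_2,i_4,\ldots$. Each node of a cycle meets one weight of each sign, so replacing $z_e$ by $s_e$ in the exponents leaves $S(\theta)$ unchanged.

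*Paths, used when $B<Z/n$.* With sums over distinct nodes, let
$$
P_\pm=\sum_{i,j}X_{ij}^\pm,\qquad P_0=\sum_{i,j,k}X^+_{ij}X^-_{jk},\qquad T(\theta)=P_0/\sqrt{P_+P_-}.
$$

We will show that, in both cases, $T(\theta)$ is close to $M(\theta\tau)/\theta$ times a factor free of $\theta$. Accordingly, set
$$
\theta=\frac{c_0}{\max\{1,\min(B,Z/n)\}},\qquad R=\frac{2T(2\theta)}{T(\theta)},\qquad \psi(\tau)=\log\frac{M(2\theta\tau)}{M(\theta\tau)},
$$
where $c_0$ is a small constant. Let $\tilde\tau$ minimize $|\psi(\tau)-\log R|$ over $[1/2,1]$, and put $\tilde\gamma=1/\tilde\tau$. If $\log R$ is undefined, put $\tilde\gamma=1$.

The cycle sum can be approximated in polynomial time by colour coding (Alon, Yuster and Zwick, 1995). Colour the nodes at random with $\ell$ colours. Dynamic programming gives the sum over cycles with distinct colours in $2^\ell n^{O(1)}$ arithmetic operations. Divided by $\ell!/\ell^\ell\ge e^{-\ell}$, this sum is unbiased for $S(\theta)$ and lies in $[0,e^\ell S(\theta)]$. An average of $\lceil n^4e^\ell\rceil$ copies therefore has relative error $O_p(n^{-2})$, which does not affect the results below.

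## 4 Asymptotic properties

The letters $c,C$ denote positive constants that may depend on $F$, the design, and $b$.

**Assumption 1** (Link). The density $f=F'$ is even, positive and continuously differentiable. Moreover, $|f'(x)|\le C(1+|x|)f(x)$, and $f\ge\lambda_0F(1-F)$ for some $\lambda_0>0$.

**Assumption 2** (Covariates). The $w_{ij}$ follow Example 1 or Example 2.

**Assumption 3** (Degree parameters). $n^b\le B\le Z/4$ for a fixed $b>0$.

Define
$$
r_n=\frac{\sqrt Z}{n}+\frac{Z\min(B,Z/n)}{n^{3/2}} .
$$

### 4.1 Lower bound

**Theorem 1.** *Under Assumptions 1–3, there is $c>0$ such that, for all large $n$,*
$$
\inf_{\check\gamma}\ \sup_{\Theta(B)}\ \mathbb P\big(|\check\gamma-\gamma|\ge c\min(1,r_n)\big)\ge\frac14 ,
$$
*where the infimum is over all estimators.*

The first term of $r_n$ is present even when $\beta$ is known, since only about $n^2/Z$ pairs have an index of order one.

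The second term is the cost of the node parameters. In the proof they are drawn from a smooth prior of width $W\asymp\min(B,Z/n)$. The pairs whose status is in doubt then form a subcritical random graph. On a tree, node parameters can absorb any perturbation of the pairs, and the information about $\gamma$ falls to order $W^{-4}$. At $W\asymp Z/n$ the total information is of order $n^5/Z^4$, which gives the exponent $5/4$.

### 4.2 Attaining the lower bound

**Theorem 2.** *Under Assumptions 1–3, if $c_0$ is sufficiently small, then uniformly over $\Theta(B)$,*
$$
\tilde\gamma-\gamma=O_p(r_n+1/Z).
$$

Since $1/Z\le\sqrt Z/n$ for $Z\ge n^{2/3}$, the two theorems give the following.

**Corollary 1.** *Under Assumptions 1–3, an estimator of $\gamma$ that is consistent uniformly over $\Theta(B)$ exists if and only if $Z=o(n^{5/4}+n^{3/2}/B)$. If $Z\ge n^{2/3}$, the minimax rate in probability is $\min(1,r_n)$.*

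Bounded degree parameters behave differently.

**Proposition 1.** *Under Assumptions 1 and 2 with $B$ fixed, a uniformly consistent estimator of $\gamma$ exists if and only if $Z=o(n^2)$.*

### 4.3 Consistency of the moment estimator

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. The following statements are uniform over $\Theta(B)$.*

*(a) For any $B$, the probability that (3) has a solution is at most $C(n/Z)^4$.*

*(b) In Example 1, if $B\le Z/4$ and $Z=o(n)$, then (3) has a solution with probability tending to one, and $\hat\gamma-\gamma=o_p(1)$.*

## 5 Applications

### 5.1 The logistic model

Here $f=F(1-F)$, so Assumption 1 holds with $\lambda_0=1$. From $M(t)=\pi t/\sin(\pi t)$ we get $M(2t)/M(t)=1/\cos(\pi t)$. Apart from truncation to $[1,2]$,
$$
\tilde\gamma=\frac{\pi\theta}{\arccos(1/R)} .
$$
Equations (3) are the likelihood equations, so Theorem 3 also describes the maximum likelihood estimator.

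Graham's tetrad logit also fails when $Z\gg n$. On the separation event in the proof of Theorem 3(a), every alternating four-cycle has $\sum(2a_e-1)z_e>0$. Each term of the tetrad criterion is then increasing in $\gamma$.

### 5.2 The probit model

Here $f'(x)=-xf(x)$. Since the normal hazard rate is increasing, Assumption 1 holds with $\lambda_0=\sqrt{2/\pi}$. From $M(t)=e^{t^2/2}$ we get, again apart from truncation,
$$
\tilde\gamma=\theta\sqrt{\frac{3}{2\log R}} .
$$
Dividing (2) by $Z$ gives a model with covariates of order one and noise standard deviation $\sigma=\tau/Z$. Take $B=Z/4$, so that the node effects are also of order one. Corollary 1 then says that $\sigma$, known within a factor of two, can be estimated with vanishing relative error exactly when $\sigma\gg n^{-5/4}$.

## 6 Discussion

It matters that $\beta$ does not depend on the realized covariates. Suppose that it could, and let $B=Z/4$. One can choose $\alpha_1,\alpha_2,\ldots$ successively in $[-Z/8,Z/8]$ so that all $|s_e|\ge Z/(16n)$, because each step excludes a set of length at most $Z/8$. If $Z\ge Cn\log n$ with $C$ large, the network then equals $\{e:s_e>0\}$ with probability tending to one, for every $\gamma\in[1,2]$. No estimator is consistent in that formulation.

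Several cases remain open. We do not determine the threshold when $B$ diverges more slowly than every power of $n$. For $Z\ll n^{2/3}$, our upper and lower rates differ by the term $1/Z$. Theorem 3(b) is proved only for Example 1. We have not treated several covariates or weighted edges.

## 7 Appendix

### 7.1 Preliminaries

Assumption 1 gives $(\operatorname{logit}F)'\ge\lambda_0$, and hence $F(-x)\le e^{-\lambda_0x}$ for $x\ge0$. The hazard rate is at least $\lambda_0/2$ on $[0,\infty)$, so the even function
$$
\kappa(x)=\frac1{f(x)}\int_x^\infty tf(t)\,dt
$$
is at most $C(1+|x|)$. Integration by parts gives $\mathbb E\,\varepsilon h(\varepsilon)=\mathbb E\,\kappa(\varepsilon)h'(\varepsilon)$ for compactly supported $h\in C^1$.

For $j=1,2$, let $\phi_j(s)=e^{-j\theta s}F(s/\tau)$. If $3\theta\le\lambda_0$, the tail bound and Fubini's theorem give
$$
\phi_j(s)\le e^{-\theta|s|},\qquad \int\phi_1(s)\,ds=M(\theta\tau)/\theta . \tag{4}
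$$

For a graph $\Gamma$ with $|\Gamma|$ pairs, let $p_\Gamma$ denote the joint density of $(w_e)_{e\in\Gamma}$.

**Lemma 1.** *Under Assumption 2, the following hold.*

*(a) Covariates on two graphs with at most one common node are independent.*

*(b) $p_\Gamma\le C^{|\Gamma|}$ if $\Gamma$ is a cycle, or is bipartite with maximum degree at most four. The same bound holds if every block of $\Gamma$ is a cycle or a single pair.*

*(c) In Example 2, take a path with $m\ge4$ pairs, whose ends may coincide. Given all attributes other than those of its interior nodes, its covariates have density $\{1+O((3/5)^m)\}\prod_e g(w_e)$ on $[-1,1]^m$.*

*Proof.* Only Example 2 needs proof. For (a), condition on the common node and use rotation invariance.

For (b), first let $\Gamma$ be bipartite, and condition on the attributes on one side. A projection of a uniform point onto at most four dimensions has bounded density. So the covariates at a node $v$ on the other side have density at most $C\Delta_v^{-1/2}$, where $\Delta_v$ is the Gram determinant of its neighbours.

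Finner's (1992) inequality states that $\mathbb E\prod h_v\le\prod(\mathbb Eh_v^4)^{1/4}$ for nonnegative functions of independent variables, if each variable enters at most four functions. By Gram–Schmidt, $\Delta_v$ is a product of independent $\mathrm{Beta}((D-i)/2,i/2)$ variables with $i\le3$. Hence $\mathbb E\Delta_v^{-2}<\infty$ for $D\ge8$, and the bound follows.

For an odd cycle $1,\ldots,m$, condition on $x_1,x_2,x_4,\ldots,x_{m-1}$. This bounds the density by
$$
C^mg(w_{12})\,\mathbb E\Big[\prod_j(\sin\vartheta_j)^{-1}\ \Big|\ w_{12}\Big],
$$
where the $\vartheta_j$ are the angles between consecutive points of $x_2,x_4,\ldots,x_{m-1},x_1$. If $m=3$, the ratio $g(w_{12})/\sin\vartheta_1$ is bounded. If $m\ge5$, separate the last factor by Cauchy–Schwarz. Given $x_1,x_2$, the remaining angles are independent, and every angle has $\mathbb E(\sin\vartheta_j)^{-2}\le C$. The last sentence of (b) follows from (a).

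For (c), label the path $0,\ldots,m$ and its covariates $w_1,\ldots,w_m$. Write the density of $(w_1,w_2)$ given $x_0,x_2$ as $g(w_1)g(w_2)\Lambda(x_2)$. By (a), $\Lambda$ has mean one on the sphere. Also $\Lambda\le C/\sin\angle(x_0,x_2)$, so $\|\Lambda\|_2\le C$. Define $\Lambda'(x_{m-2})$ in the same way at the other end. The required density is
$$
\langle\Lambda,K_{w_3}\cdots K_{w_{m-2}}\Lambda'\rangle\prod_e g(w_e),
$$
where $K_wh(x)$ is the average of $h$ over $\{y:2x^Ty=w\}$.

By the Funk–Hecke and Laplace formulas (Müller, 1966), $K_w$ multiplies spherical harmonics of degree $j$ by $\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$. Here $t=w/2$, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. For $j\ge1$ and $|w|\le1$, the modulus is at most $\{t^2+(1-t^2)/(D-1)\}^{1/2}<3/5$. This proves (c). ∎

### 7.2 Proofs for Theorem 1

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation satisfies $\mathrm{TV}\le H$, and $H^2$ is subadditive over products.

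Let $\tau_0=1$ and $\tau_1=1-\delta$, where $0<\delta\le1/2$. Fix an integer $J\ge\max(2,1/b)$. For $W\ge1$, let $\rho_0$ be the density proportional to $(1-x^2/W^2)_+^{4J^2}$. On $(-W,W)$,
$$
|\rho_0^{(j)}(x)|\le CW^{-j}(1-x^2/W^2)^{-j}\rho_0(x),\qquad j\le6J. \tag{5}
$$

**Lemma 2.** *Take a tree with $v$ nodes and a subset $N$ of its pairs. Let the $\alpha_i$ be i.i.d. with density $\rho_0$, and let $U_e=\alpha_e-\tau\varepsilon_e1\{e\in N\}$. The laws of $U$ at $\tau_0$ and $\tau_1$ satisfy $H^2\le C\delta^2v^6/W^4$.*

*Proof.* The map from $\alpha$ to the pair sums $(\alpha_e)$ and the value at a root is a linear bijection. Increasing one pair sum, with the other coordinates fixed, moves $\alpha$ in a direction $u^e\in\{0,\pm1\}^v$.

Let $\Pi$ be the density of $\alpha$, and $q$ that of the pair sums. Then $\partial_e^2q/q$ is the conditional expectation of $\partial_{u^e}^2\Pi/\Pi$ given the pair sums. By (5), its $L^2$ norm is at most $Cv^2/W^2$.

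The density of $U$ is $p_\tau(x)=\mathbb Eq(x+\tau\varepsilon_N)$, where $\varepsilon_N=(\varepsilon_e1\{e\in N\})_e$. Therefore
$$
\partial_\tau p_\tau(x)=\sum_{e\in N}\mathbb E\,\varepsilon_e\,\partial_eq(x+\tau\varepsilon_N)=\tau\sum_{e\in N}\mathbb E\,\kappa(\varepsilon_e)\,\partial_e^2q(x+\tau\varepsilon_N).
$$
So the score is the conditional expectation, given $U$, of $\tau\sum_{e\in N}\kappa(\varepsilon_e)\,\partial_e^2q/q$, with $q$ evaluated at the pair sums. Since $\varepsilon$ and $\alpha$ are independent, the Fisher information is at most $Cv^6/W^4$. Integrating $\partial_\tau\sqrt{p_\tau}$ over $[\tau_1,\tau_0]$ gives the claim. ∎

The next lemma removes almost all the information carried by an isolated pair.

**Lemma 3.** *There is a density $\rho_1$ on $[-W,W]$ with $H^2(\rho_0,\rho_1)\le C\delta^2/W^4$ such that the laws of $\alpha_1+\alpha_2-\tau\varepsilon$ under $(\rho_0,\tau_0)$ and $(\rho_1,\tau_1)$ satisfy $\mathrm{TV}\le CW^{-2J}$.*

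*Proof.* Let $Q(t)=\sum_{j<J}q_jt^{2j}$ be the Taylor polynomial of $\{M(\tau_0t)/M(\tau_1t)\}^{1/2}$. Then $q_0=1$ and $|q_j|\le C\delta$ for $j\ge1$. Set $p=Q(\partial)\rho_0$, which has integral one. By (5),
$$
\|p/\rho_0-1\|_{L^J(\rho_0)}\le C\delta/W^2 .
$$
Consequently the negative part of $p$ satisfies $\int p_-\le\int|p/\rho_0-1|^J\rho_0\le CW^{-2J}$.

Put $\rho_1=p_+/\int p_+$. Then $\|\rho_1-p\|_1\le CW^{-2J}$, and
$$
H(\rho_0,\rho_1)\le2\|\sqrt{p_+}-\sqrt{\rho_0}\|_2\le C\delta/W^2 .
$$

Let $f_\tau$ be the density of $\tau\varepsilon$, and let $M_J$ be the Taylor polynomial of $M$ of degree $2J-1$. For compactly supported $h\in C^{2J}$, Taylor's formula gives
$$
\|h*f_\tau-M_J(\tau\partial)h\|_1\le C\|h^{(2J)}\|_1 .
$$
Apply this to $h_0=\rho_0*\rho_0$ and to $p*p=Q(\partial)^2h_0$. The polynomial $Q(t)^2M_J(\tau_1t)-M_J(\tau_0t)$ has bounded coefficients and degree below $6J$, and is divisible by $t^{2J}$. Also $\|h_0^{(j)}\|_1\le CW^{-j}$ for $j\le6J$. Hence
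$$
\|p*p*f_{\tau_1}-h_0*f_{\tau_0}\|_1\le CW^{-2J}.
$$
Replacing $p$ by $\rho_1$ adds at most $CW^{-2J}$. ∎

*Proof of Theorem 1.* We construct priors on $\Theta(B)$ with $\tau=\tau_0$ and $\tau=\tau_1$, where $\delta=c\min(1,r_n)$, under which the data have total variation distance at most $1/2$. The two values of $\gamma$ differ by at least $\delta$, so Le Cam's testing bound then gives the theorem.

Let $W=c_1\min(B,Z/n)$, with a small $c_1\le1/2$ chosen below. For large $n$, there are three cases.

* **Case 0:** $W<1$. Then $Z\le n/c_1$ and $r_n\asymp\sqrt Z/n$. Reset $W=0$, and take $\alpha=0$.
* **Case 1:** $W\ge1$ and $B\ge Z/n$. Draw the $\alpha_i$ independently from $\rho_0$ under both hypotheses.
* **Case 2:** $B<Z/n$, so that $W\ge c_1n^b$. Draw them independently from $\rho_h$ under hypothesis $h\in\{0,1\}$.

In every case $\|\beta\|_\infty\le2W\le B$. In Cases 1 and 2, $r_n\asymp ZW/n^{3/2}$.

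*Step 1: enlarge the data.* Call $e$ *near* if $|z_e|\le3W$. For every other pair, let
$$
t_e=|z_e|-2W,\qquad Y_e=\tau\varepsilon_e1\{|\tau\varepsilon_e|\ge t_e\}.
$$
Let $G$ consist of the near pairs and those with $Y_e\ne0$. For $e\in G$, put $U_e=\alpha_e-\tau\varepsilon_e1\{e\text{ is near}\}$.

By (2), $a_e=1\{z_e>0\}$ outside $G$. Thus $A$ is a function of $(z,Y,U)$, and it suffices to compare the laws of this triple. In Example 2, $z$ may be taken to include the attributes. Given $(z,Y)$, the vector $\alpha$ and the noise on near pairs keep their original laws.

*Step 2: the information in $Y$.* Assumption 1 gives $|\partial_\tau\log f_\tau(x)|\le C(1+x^2)$. Hence
$$
\int_{|x|\ge t}\big(\sqrt{f_{\tau_0}}-\sqrt{f_{\tau_1}}\big)^2\le C\delta^2e^{-ct},\qquad t\ge0. \tag{6}
$$
Let $m_h=\mathbb P(|\tau_h\varepsilon|\ge t_e)$. If both are at most $1/2$, the atom of $Y_e$ at zero contributes
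$$
(\sqrt{1-m_0}-\sqrt{1-m_1})^2\le(\sqrt{m_0}-\sqrt{m_1})^2
$$
to $H^2$, and this is at most the left side of (6) at $t=t_e$. Otherwise $t_e$ is bounded, and we use (6) at $t=0$ with the data processing inequality.

Either way, the conditional laws of $Y_e$ satisfy $H^2\le C\delta^2e^{-ct_e}$. Since $z_e$ has density at most $C/Z$, the laws of $(z,Y)$ satisfy
$$
H^2\le C\delta^2n^2e^{-cW}/Z. \tag{7}
$$
This settles Case 0, where $U=0$. In Case 1, $Z/n\asymp W$, so (7) is at most $C\delta^2W^3e^{-cW}/r_n^2\le C\delta^2/r_n^2$. In Case 2, it is $o(1)$.

*Step 3: $G$ is usually a forest.* Given $z$, pairs enter $G$ independently. The inclusion probability is a function of $z_e$ with integral at most $CW$. By Lemma 1(b), every tree or cycle $\Gamma$ satisfies
$$
\mathbb P(\Gamma\subset G)\le(d/n)^{|\Gamma|},\qquad d=C_1nW/Z,
$$
where $C_1$ does not depend on $c_1$. Choose $c_1$ so that $d\le1/10$.

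The probability that $G$ contains a cycle is then at most $\sum_{m\ge3}d^m<1/8$. By Cayley's formula, the expected number of tree components with $v$ nodes is at most $ne^vd^{v-1}$.

*Step 4: the information in $U$.* Condition on $(z,Y)$, and suppose that $G$ is a forest. The parts of $U$ on different components are independent. By Lemmas 2 and 3 and the triangle inequality, a component with $v$ nodes contributes at most $C\delta^2v^6/W^4$ to $H^2$. The expected total contribution from $v\ge3$ is at most
$$
\frac{C\delta^2}{W^4}\sum_{v\ge3}v^6ne^vd^{v-1}\le\frac{C\delta^2nd^2}{W^4}\le\frac{C\delta^2}{r_n^2}.
$$
In Case 1, $d$ is a positive constant, so the same bound covers $v=2$. In Case 2, Lemma 3 applies to each isolated near pair, and these contribute at most $CnW^{-2J}=o(1)$ in total variation. In that case, the probability that $G$ contains any pair that is not near is at most $Cn^2e^{-cW}=o(1)$.

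The distance between the joint laws is at most the distance between the laws of $(z,Y)$ plus the expected conditional distance for $U$. Altogether,
$$
\mathrm{TV}\le C\delta/r_n+1/8+o(1).
$$
This is at most $1/2$ if the constant in $\delta$ is small. ∎

### 7.3 Proofs for Theorem 2

Take $c_0\le\lambda_0/6$. The moment calculations below hold both at $\theta$ and at $2\theta$. By Assumption 3, $\theta Z$ grows at least like a positive power of $n$.

Put $\tilde X_e^\pm=e^{\mp\theta\alpha_e}X_e^\pm$. Then $\mathbb E[(\tilde X_e^\pm)^j\mid z]=\phi_j(\pm s_e)1\{|w_e|\le1\}$. Since $|\alpha_e|\le Z/2$, (4) gives
$$
\nu_e^\pm:=\mathbb E\tilde X_e^\pm=g(-\alpha_e/Z)\frac{M(\theta\tau)}{\theta Z}\Big\{1+O\Big(\frac1{\theta Z}\Big)\Big\},\qquad \mathbb E(\tilde X_e^\pm)^2\le\frac C{\theta Z}. \tag{8}
$$
Indeed, replacing $g(w)$ by $g(-\alpha_e/Z)$ in the integral costs $O((\theta Z)^{-2})$, by the Lipschitz condition. Extending the integral to the whole line then costs $O(e^{-\theta Z/2}/(\theta Z))$. In particular, $\nu_e^\pm\asymp1/(\theta Z)$.

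**Lemma 4.** *If $B\ge Z/n$ and $c_0$ is small, there is a number $A_n$, free of $\theta$, such that*
$$
\log T(\theta)=A_n+\log\frac{M(\theta\tau)}\theta+O_p\Big(\frac{\sqrt{\theta Z}}n+\frac1{\theta Z}\Big).
$$

*Proof.* Write $S=\sum_\omega V_\omega$, where $\omega$ ranges over the node sequences in the definition of $S$. As noted in Section 3, $V_\omega$ is the alternating product of the $\tilde X_e^\pm$.

We have $(3/5)^\ell\le1/n$. Independence in Example 1, or Lemma 1(c) in Example 2, therefore gives
$$
\mathbb EV_\omega=\{1+O(1/n)\}\prod_{e\in\omega}\nu_e^\pm . \tag{9}
$$
Set $A_n=\ell^{-1}\log\sum_\omega\prod_{e\in\omega}\{g(-\alpha_e/Z)/Z\}$. By (8), (9) and $\theta Z=O(n)$,
$$
\ell^{-1}\log\mathbb ES=A_n+\log\{M(\theta\tau)/\theta\}+O(1/(\theta Z)).
$$
It remains to prove
$$
\operatorname{Var}S\le C\ell^2\,\frac{\theta Z}{n^2}\,(\mathbb ES)^2. \tag{10}
$$
The factor multiplying $(\mathbb ES)^2$ tends to zero, so Chebyshev's inequality then yields $\ell^{-1}\log(S/\mathbb ES)=O_p(\sqrt{\theta Z}/n)$.

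By Lemma 1(a), cycles with at most one common node have zero covariance. Suppose that $\omega$ and $\omega'$ have $q\ge2$ common nodes and $j$ common pairs. On $[-1,1]^{|\omega\cup\omega'|}$,
$$
p_{\omega\cup\omega'}\le C^q\prod_eg(w_e).
$$
This is immediate in Example 1. In Example 2, the common nodes cut each cycle into $q$ arcs. Remove the arcs of length at least four using Lemma 1(c), at a cost of $C$ each. What remains is bipartite, has maximum degree at most four, and has at most $6q$ pairs. Lemma 1(b) and the lower bound on $g$ apply to it.

Combining this density bound with (8), (9) and $\tilde X_e^+\tilde X_e^-=0$ gives
$$
\mathbb EV_\omega V_{\omega'}\le C^q(\theta Z)^j\,\mathbb EV_\omega\,\mathbb EV_{\omega'}. \tag{11}
$$

Fix $\omega$, and draw $\omega'$ with probability $\mathbb EV_{\omega'}/\mathbb ES$. Given all its other entries, one entry of $\omega'$ has at least $n/3$ possible values, whose probabilities are comparable by (9). Hence any $q$ specified positions contain specified nodes with probability at most $(C/n)^q$.

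Unless the two cycles coincide, their intersection consists of $r$ disjoint paths with $j_1,\ldots,j_r\ge0$ pairs, and $q=r+j$. Given its length, each path is specified by a starting position in each cycle and a direction, in at most $2\ell^2$ ways.

Let $x=C\theta Z/n$, with $C$ large enough to absorb the constants just obtained. These constants do not depend on $c_0$, so we can arrange $x\le1/2$. By (11),
$$
\frac{\operatorname{Var}S}{(\mathbb ES)^2}\le\frac{C\ell^2}n\sum_{j\ge1}x^j+\sum_{r\ge2}\Big(\frac{C\ell^2}n\sum_{j\ge0}x^j\Big)^r+2\ell x^\ell .
$$
The three terms cover $r=1$, $r\ge2$ and coinciding cycles. For large $n$, $\ell^2\le\theta Z$ and $x^\ell\le x/n$, so (10) follows. ∎

**Lemma 5.** *If $B<Z/n$ and $r_n\le1$, there is a number $A_n$, free of $\theta$, such that*
$$
\log T(\theta)=A_n+\log\frac{M(\theta\tau)}\theta+O_p\Big(\frac{\theta Z}{n^{3/2}}\Big).
$$

*Proof.* Now $\theta\|\alpha\|_\infty=O(1)$, $\theta Z\ge c_0n$ and $|\alpha_e|/Z\le2/n$. Let $\nu=g(0)M(\theta\tau)/(\theta Z)$ and $E_\pm=\sum_ie^{\pm\theta\alpha_i}$. By (8) and Lemma 1(a),
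$$
\mathbb EP_\pm=\nu E_\pm^2\{1+O(1/n)\},\qquad \mathbb EP_0=n\nu^2E_+E_-\{1+O(1/n)\}.
$$
Thus $\mathbb EP_0/\sqrt{\mathbb EP_+\mathbb EP_-}=n\nu\{1+O(1/n)\}$, and we take $A_n=\log(ng(0)/Z)$.

Weights on distinct pairs are pairwise independent, so $\operatorname{Var}P_\pm\le Cn^2/(\theta Z)$.

Two terms of $P_0$ are independent unless they share at least two nodes. In that case their union has $v$ nodes and $m$ pairs, with $(v,m)\in\{(3,2),(3,3),(4,3),(4,4)\}$, and Lemma 1(b) applies to it. Each type contributes at most $Cn^v(\theta Z)^{-m}\le Cn^3(\theta Z)^{-2}$ to $\operatorname{Var}P_0$.

All three relative variances are therefore $O((\theta Z)^2/n^3)=O(r_n^2/B^4)=o(1)$. Chebyshev's inequality gives the claim. ∎

*Proof of Theorem 2.* We may assume $r_n\le1$, since $|\tilde\gamma-\gamma|\le1$. The function $K=\log M$ satisfies $K'(0)=0$ and $K''>0$. On $[1/2,1]$, it follows that
$$
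\psi'(\tau)=\theta\{2K'(2\theta\tau)-K'(\theta\tau)\}\ge\theta K'(\theta\tau)\ge c\theta^2 .
$$
Hence $|\tilde\gamma-\gamma|\le C\theta^{-2}|\log R-\psi(\tau)|$.

The number $A_n$ cancels in $\log R$. Lemma 4 gives an error $O_p(\sqrt Z/n+1/Z)$ when $Z\le n$, and $O_p(Z^2/n^{5/2})$ when $n<Z\le nB$. Lemma 5 gives $O_p(BZ/n^{3/2})$ when $Z>nB$. All the bounds are uniform over $\Theta(B)$. ∎

### 7.4 Proof of Proposition 1

Inequality (7) with $W=0$ and $\alpha=0$ holds for every $B$ and $Z$. It rules out uniform consistency unless $Z=o(n^2)$.

Conversely, suppose $Z=o(n^2)$. Let $k\to\infty$ so slowly that $k+1\le Z$ and $n^2F(-2k-2-2B)/Z\to\infty$. Let $\hat p$ be the fraction of non-edges among the pairs with $z_e\in[k,k+1]$. Pairwise independence and Chebyshev's inequality give $\hat p=\bar p\{1+o_p(1)\}$, where
$$
F(-\gamma k-2-2B)\le\bar p\le F(-\gamma k+2B).
$$
Since $\bar p\to0$ and $(\operatorname{logit}F)'\ge\lambda_0$, we obtain $-F^{-1}(\hat p)/k=\gamma+O_p(1/k)$. ∎

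### 7.5 Proofs for Theorem 3

Write $y_e=2a_e-1$.

*Proof of (a).* We show that the data are usually completely separated, in the sense of Albert and Anderson (1984). Consider the following system in $u\in\mathbb R^n$:
$$
y_e(s_e+u_e)\ge1\quad\text{for all }e. \tag{12}
$$
A solution of (3) satisfies $\sum_e(s_e+u_e)\{a_e-F(\hat\beta_e+z_e\hat\gamma)\}=0$ for every $u$. If $u$ solves (12), every term of this sum is positive. So (3) is solvable only if (12) is infeasible.

Let $\mathbf 1_e\in\mathbb R^n$ be the indicator vector of $e$. If (12) is infeasible, Farkas' lemma gives weights $k_e\ge0$ with
$$
\sum_ek_ey_e\mathbf 1_e=0,\qquad \sum_ek_e(y_es_e-1)<0. \tag{13}
$$
We may take $k$ on an extreme ray of the cone defined by nonnegativity and the first condition. Its support is then a minimal linearly dependent set of the vectors $\mathbf 1_e$.

Such a set is an even cycle, two odd cycles sharing exactly one node, or two disjoint odd cycles joined by a path (Zaslavsky, 1982). After scaling, $k_e=1$ on the cycles and $k_e=2$ on the path. There are at most $2m^2n^m$ such graphs with $m$ pairs, and $m\ge4$.

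Take $\theta=\lambda_0/3$. By (4), $\mathbb E[e^{-\theta k_ey_es_e}\mid z]\le2e^{-\theta|s_e|}$. For a given graph, Markov's inequality and Lemma 1(b) therefore bound the probability of the inequality in (13) by $(C/Z)^m$. Hence (12) is infeasible with probability at most
$$
\min\Big\{1,\ \sum_{m\ge4}2m^2(Cn/Z)^m\Big\}\le C'(n/Z)^4. \qquad ∎
$$

*Proof of (b).* Let $\xi_e=\gamma s_e$ be the true index. Its density is at most $C/Z$ everywhere, and at least $c/Z$ on $[-Z/2,Z/2]$. Put $\Psi(x)=\int_{-\infty}^xF$, so that $\Psi(x)-\Psi(-x)=x$, and define
$$
L(u,t)=\sum_e\Psi\big(-y_e(t\xi_e+u_e)\big),\qquad L_*=L(0,1).
$$
This function is convex. Its minimizers correspond to the solutions $(t\beta+u,t\gamma)$ of (3).

Fix $\delta\in(0,1/4)$. It suffices to show that, with probability tending to one, the closed convex set $\mathcal S=\{L\le L_*\}$ is bounded and lies in $\{|t-1|<2\delta\}$.

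*Step 1: one pair.* Let $\lambda=\lambda_0/2$ and
$$
h(x,x')=1-F(x)e^{-\lambda\{\Psi(-x')-\Psi(-x)\}}-F(-x)e^{-\lambda\{\Psi(x')-\Psi(x)\}} .
$$
Then $h(x,x)=0$. The derivative in $x'$ has the sign of $\operatorname{logit}F(x')-\operatorname{logit}F(x)-\lambda(x'-x)$, which is the sign of $x'-x$. So $h>0$ off the diagonal. Also $h(x,0)\to1-e^{-\lambda\Psi(0)}>0$ as $|x|\to\infty$. Hence $h(x,x')\ge c$ whenever $|x|\ge1$ and $xx'\le0$.

Let $t=1\pm\delta$ and $\chi(v)=\min(|v|,Z)$. We claim that
$$
\mathbb Eh(\xi_e,t\xi_e+v)\ge c_\delta\{1+\chi(v)\}/Z,\qquad v\in\mathbb R. \tag{14}
$$
For $|v|\le8$, this holds because $\int_{-1}^1h(x,tx+v)\,dx$ is positive and continuous in $v$. For $|v|>8$, integrate over those $x$ with $1\le|x|\le\chi(v)/4$ and sign opposite to that of $v$.

*Step 2: an integrated bound.* The identity $2u_i=u_{ij}+u_{ik}-u_{jk}$ gives $\chi(u_i)\le\chi(u_{ij})+\chi(u_{ik})+\chi(u_{jk})$. Summing over triples yields $\sum_e\chi(u_e)\ge\frac{n-1}6\sum_i\chi(u_i)$. Define
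$$
I_\pm=\int_{\|u\|_\infty\le n^3}e^{-\lambda\{L(u,1\pm\delta)-L_*\}}\,du .
$$
By independence and (14), for large $n$,
$$
\mathbb EI_\pm\le e^{-c_\delta n(n-1)/(2Z)}\Big(\int_{-n^3}^{n^3}e^{-c_\delta(n-1)\chi(v)/(6Z)}dv\Big)^n\le e^{-c_\delta n^2/(3Z)}. \tag{15}
$$
The last step holds because the one-dimensional integral tends to zero when $Z=o(n)$.

*Step 3: convexity.* The following events have probability tending to one.

* $L_*\le n^2$ and $\sum_eF(1-y_e\xi_e)\le Cn^2/Z$. Each summand in either sum has mean $O(1/Z)$, so this follows from Markov's and Chebyshev's inequalities.
* For every node $i$ and sign $y$, there are $j,k$ with $y_{ij}=y_{ik}=y=-y_{jk}$ and $|\xi_e|\le Z$ on all three pairs. Disjoint choices of $\{j,k\}$ succeed independently, each with probability at least $c$.

Work on these events. Let $(u,t)\in\mathcal S$ with $|t-1|\le2\delta$. Since $\Psi(x)\ge\max(x,0)$, we have $y_eu_e\ge-n^2-2Z$ whenever $|\xi_e|\le Z$. The identity in Step 2 then gives $\|u\|_\infty\le2n^2$ for large $n$.

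Suppose that $\mathcal S$ contains a point with $|t-1|\ge2\delta$. By convexity, it contains a point $(u^0,1\pm2\delta)$. For $\|u'\|_\infty\le\eta\le1/2$, the mean value theorem gives $L(u',1)\le L_*+C\eta n^2/Z$. By convexity again,
$$
L\big((u^0+u')/2,\,1\pm\delta\big)\le L_*+C\eta n^2/Z .
$$
The points $(u^0+u')/2$ fill a cube of side $\eta$, so $I_\pm\ge\eta^ne^{-C\eta n^2/Z}$ for one of the two signs.

Fix $\eta$ with $C\eta\le c_\delta/6$. By (15) and Markov's inequality, this has probability at most $2\eta^{-n}e^{-c_\delta n^2/(6Z)}$, which tends to zero because $n/Z\to\infty$. Thus $\mathcal S\subset\{|t-1|<2\delta,\ \|u\|_\infty\le2n^2\}$ with probability tending to one. ∎
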